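# Separating Unary from Binary Value Invention in Terminating Existential Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existential rules with a terminating standard chase express all decidable Boolean queries that are closed under homomorphisms. We determine on how many existing values an invented value must depend for this to hold, with Datalog rules left unrestricted. Two suffice. One, as in description logics, does not suffice even with disjunction. Without disjunction, it yields exactly the decidable queries that are (possibly infinite) unions of conjunctive queries of bounded treewidth, and no computable function bounds what they cost. For every computable $f$, we construct a polynomial-time query of this kind for which all disjunction-free rule sets with unary invention need more than $f(n)$ steps in the worst case. Binary invention needs only exponentially many under a fixed rule priority.

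## 1 Introduction

Existential rules extend Datalog with the ability to invent values. A rule set with a distinguished goal defines a Boolean query, namely the class of databases from which the goal follows. For unrestricted rules, these are the recursively enumerable classes closed under homomorphisms (Rudolph and Thomazo 2015). Bourgaux et al. (2021) proved the decidable counterpart: rule sets whose standard chase terminates express exactly the decidable homomorphism-closed queries.

The class of queries in this theorem cannot grow, but the class of rules might shrink. Requiring termination of the Skolem chase goes too far, since only Datalog queries remain (Marnette 2009; Zhang, Zhang, and You 2015). Later work has studied decidable termination criteria (Hanisch and Krötzsch 2024) and the difficulty of recognising termination (Carral et al. 2025).

We restrict value invention itself. An invented value depends on the *frontier* of its rule, the variables shared by body and head. In the construction of Bourgaux et al., frontiers grow with the arity of the input. In a description logic axiom $A\sqsubseteq\exists R.B$, the frontier is a single variable. We speak of *unary* or *binary invention* if the rules with existential quantifiers have at most one or two frontier variables, respectively. Datalog rules stay unrestricted, unlike in the decidable class of frontier-one rules (Baget et al. 2011). Such combinations of description logics and recursive rules have long been known to be undecidable (Levy and Rousset 1998). This leads to our question:

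*On how many values must an invented value depend if terminating rules are to express all decidable homomorphism-closed queries, and what is lost with fewer?*

We answer it for rules without constants or equality:

*Binary invention suffices. Unary invention loses some queries, and slows down some of the others by more than any prescribed computable function.*

More precisely, terminating rules with unary invention express exactly the decidable homomorphism-closed Boolean queries of bounded treewidth (Theorem 3). One axiom $A\sqsubseteq\exists R.B$ on top of Datalog is enough for this. Binary invention removes the condition on treewidth (Theorem 8). Both constructions terminate on all databases, even those containing auxiliary predicates, whereas the termination lemmas of Bourgaux et al. concern databases over the input schema.

Our main lower bound applies to queries that unary invention *can* express. For every computable $f$, one of them is decidable in polynomial time, yet every disjunction-free rule set with unary invention needs more than $f(n)$ steps for it on a database with $n+1$ elements, for all large $n$ (Theorem 11). With binary invention and a fixed rule priority, the answer is found in exponentially many steps. We also show that unary invention misses a query in NP even when disjunction is allowed (Theorem 12), and that the characterisation fails for queries with two answer variables (Theorem 14).

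The treewidth bound extends a classical property of Datalog (Feder and Vardi 1998; Kolaitis and Vardi 2000). The closest relative of Theorem 3 that we know is the description of relational machines by finite-variable infinitary logic (Abiteboul, Vardi, and Vianu 1995). Those machines can use negation to decide when to stop, and rules cannot. Our rules instead list databases outside the query, and continue as long as they can prove that the input does not map into them. This condition is monotone and requires no order on the input.

## 2 Preliminaries

**Rules.** A *disjunctive rule* is a universally closed formula
$$\beta[\vec x]\to\bigvee\nolimits_i\exists\vec y_i.\,\eta_i[\vec x_i,\vec y_i].$$
The *body* $\beta$ and all $\eta_i$ are conjunctions of atoms without constants or equality. They contain exactly the indicated variables, and $\vec x_i\subseteq\vec x$. An *existential rule* has one disjunct, and a *Datalog rule* moreover has no existential variables. A *rule set* is a finite set of existential rules, unless we call it disjunctive.

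**Definition 1.** A (disjunctive) rule set has *unary invention* if $|\vec x_i|\le1$ for every disjunct with non-empty $\vec y_i$. It has *binary invention* if $|\vec x_i|\le2$ for every such disjunct.

**Databases and Queries.** An *interpretation* is a set of facts, and a *database* is a finite interpretation. We write $\mathrm{dom}(D)$ for the set of elements of $D$, and $A\to D$ if there is a homomorphism from $A$ to $D$. Throughout, $S$ is a finite set of input predicates of positive arity, and $[n]=\{0,\dots,n-1\}$.

A *query* $Q$ is an isomorphism-closed class of $S$-databases. It is *homomorphism-closed* if $A\in Q$ and $A\to D$ imply $D\in Q$. A (disjunctive) rule set $\Sigma$ *expresses* $Q$ if, for every $S$-database $D$, we have $D\in Q$ iff $\Sigma$ and $D$ entail the nullary fact Goal. Every such query is homomorphism-closed.

**The Chase.** A rule is *applicable* to a match of its body if the match does not extend to its head. Applying it adds the head, with fresh elements for the existential variables. A *derivation* from $D$ is a finite or infinite sequence of applications. Its *result* consists of $D$ and all added facts. A *chase* is a derivation whose result satisfies all rules, which is the usual fairness condition. This result contains Goal iff Goal is entailed. A rule set is *chase-terminating* if every chase from every database, over any predicates, is finite.

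**Skolemisation.** Skolemising replaces each $y\in\vec y_i$ by a term $f_y(\vec x_i)$ with a new function symbol. For a rule set $\Sigma$, let $\mathrm{Sk}(\Sigma,D)$ be the closure of $D$ under the Skolemised rules. Every chase result maps into $\mathrm{Sk}(\Sigma,D)$, which in turn maps into every model of $\Sigma$ containing $D$. Both homomorphisms fix $\mathrm{dom}(D)$.

The closure is computed in *rounds*, each applying all rules to all matches in parallel. We say that $\Sigma$ *needs $\ell$ rounds* on $D$ if Goal first appears in round $\ell$. By induction, the outcome of $\ell$ steps of the oblivious, Skolem, standard or core chase maps into the outcome of $\ell$ rounds. A lower bound on rounds therefore holds for all these variants and all strategies.

**Treewidth.** A *tree decomposition* of $A$ labels the nodes of a tree with sets of elements, called bags. The elements of each fact must share a bag, and the bags containing any one element must form a subtree. The treewidth of $A$ is less than $k$ if bags of size at most $k$ suffice. It is well known that every non-empty $Z\subseteq\mathrm{dom}(A)$ then contains an element that shares facts with fewer than $k$ other elements of $Z$.

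A homomorphism-closed query $Q$ has *treewidth less than $k$* if, for every $D\in Q$, there is $A\in Q$ of treewidth less than $k$ with $A\to D$. It has *bounded treewidth* if this holds for some $k$.

A *$k$-formula* is built from $S$-atoms over $x_1,\dots,x_k$ using $\wedge$ and $\exists$. Given a $k$-sentence $\varphi$, rename its bound variables apart and collect its atoms. This yields a database $A_\varphi$ such that $D\models\varphi$ iff $A_\varphi\to D$.

**Fact 1** (Kolaitis and Vardi 2000; Dalmau, Kolaitis, and Vardi 2002). *For every non-empty $S$-database $A$ of treewidth less than $k$, there is a $k$-sentence that holds in exactly the databases $D$ with $A\to D$.*

**Computing with Datalog.** Let $N_m$ consist of Zero$(0)$, Max$(m)$, and Next$(i,i+1)$ for $0\le i<m$.

**Fact 2** (Papadimitriou 1985; Abiteboul, Hull, and Vianu 1995, Ch. 17). *For $m\ge0$, let $F(m)$ be a database over a fixed finite set of new predicates, with elements in $\{0,\dots,m\}$, computable in time polynomial in $m$. Then some set of Datalog rules, without Zero, Next or Max in heads, derives from each $N_m$ exactly the facts $F(m)$ over these predicates.*

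The cited theorem allows negated input atoms and inequality. On the databases $N_m$, both are positively definable from the transitive closure of Next.

## 3 On the Expressivity of Unary Invention

This section and the next establish the following characterisation.

**Theorem 3.** *For every query $Q$, the following are equivalent:*

- *(i) $Q$ is expressed by a chase-terminating rule set with unary invention.*
- *(ii) $Q$ is decidable and expressed by some rule set with unary invention.*
- *(iii) $Q$ is decidable, homomorphism-closed, and of bounded treewidth.*

*In (i), it suffices to use Datalog rules and the single rule $\mathrm{Go}(x)\to\exists y.\,\mathrm{Link}(x,y)\wedge\mathrm{Real}(y)$.*

Running the chase shows that (i) implies (ii). That (ii) implies (iii) follows from the next lemma, which adapts the familiar unfolding of Datalog proofs. Its size bound is needed in Section 6.

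**Lemma 4.** *Let $\Sigma$ be a rule set with unary invention, and let $k\ge1$ bound the number of variables and of body atoms in each rule. Suppose that $\Sigma$ needs $\ell$ rounds on an $S$-database $D$. Then there is an $S$-database $A\to D$, of treewidth less than $k$ and with at most $k^{\ell+1}$ elements, such that $\Sigma$ and $A$ entail Goal.*

*Proof.* Take a proof tree for Goal of height at most $\ell$. Each node is either a fact of $D$, or a ground instance of a Skolemised rule with one child proving each body atom. Since all function symbols are at most unary, a ground term contains at most one element of $D$. Each node therefore mentions at most $k$ elements of $D$.

For $a\in\mathrm{dom}(D)$, consider the nodes that mention $a$. Join a node to its child if $a$ occurs in the fact proved by that child. In each connected component, replace $a$ by a fresh copy.

Within a node, all occurrences of $a$ receive the same copy, so rule instances remain rule instances. The fact passed from a child to its parent is renamed identically in both. We thus obtain a proof of Goal from the set $A$ of renamed database facts.

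Sending copies to their originals gives $A\to D$. The proof tree is a tree decomposition of $A$ if each bag holds the elements of $A$ mentioned at that node. It has at most $k^\ell$ leaves, which gives the size bound. ∎

## 4 Counting with a Terminating Chase

We now prove that (iii) implies (i), by a construction that Section 5 reuses. Fix a decidable homomorphism-closed query $Q$. We assume $\emptyset\notin Q$, since otherwise the rule "$\to$ Goal" expresses $Q$.

The construction grows chains of new elements. Each element runs a sequence of tests, using its own ancestors as numbers, and gets a child only if all tests pass. Private computations of this kind were used by Gogacz and Marcinkowski (2014); see also Larroque and Manière (2026). If the input is not in $Q$, some test fails. Otherwise, some test derives Goal, which stops all chains through the *emergency brake* of Krötzsch, Marx, and Rudolph (2019).

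**Tables.** Tests are described by a computable sequence $T_0,T_1,\dots$ of *tables*. These are databases over a fixed finite set of new predicates, with natural numbers as elements. We always take $T_0=\{\mathrm{Skip}\}$.

Fix a machine that prints $T_1,T_2,\dots$ with numbers in unary, ending each table with a delimiter. Let $s(m)$ be the number of tables completed within $m$ steps. The function $s$ is non-decreasing and onto $\mathbb N$, and Fact 2 applies to $F(m)=T_{s(m)}$. Let $\Pi$ be the resulting Datalog rules. By adding an atom Zero$(x)$, we make all their bodies non-empty.

**The Counter.** We write $P[t,u](\vec x)$ for $P(t,u,\vec x)$ and call $[t,u]$ the *tag* of this atom. The rule set $\mathcal C$ consists of Figure 1 and the rules of $\Pi$, where every atom of $\Pi$ is tagged with the same new variables $[t,u]$.

```
(1)  p(x1,…,xr) → Dom(x1) ∧ … ∧ Dom(xr)
(2)  Dom(x) → Go(x)
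(3)  Go(x) → ∃y. Link(x,y) ∧ Real(y)
(4)  Real(t) → Zero[t,t](t) ∧ Max[t,t](t)
(5)  Pass[t,u] ∧ Link(v,u) ∧ Real(v)
        → Zero[t,v](t) ∧ Next[t,v](u,v) ∧ Max[t,v](v)
(6)  Pass[t,u] ∧ Link(v,u) ∧ Real(v) ∧ Next[t,u](x,y) → Next[t,v](x,y)
(7)  Pass[t,u] ∧ Link(v,u) ∧ Dom(v) → Go(t) ∧ Link(t,v)
(8)  Goal ∧ Dom(x) → Real(x)
(9)  Dom(x) ∧ Real(x) → Goal
(10) Skip[t,u] → Pass[t,u]
```
*Figure 1: The counter. Rule (1) is instantiated for each $p\in S$.*

The tests are executed by a further rule set $\Gamma$, which must be *admissible* in the following sense:

- Apart from Pass and Goal, its heads contain no predicate of $S$, of the tables, or of $\mathcal C$.
- Each of its rules uses at most one tag.
- If a head contains Goal or a tagged atom, then the body contains a tagged atom.

Consider a derivation for $\mathcal C\cup\Gamma$ from an arbitrary database $D$. Elements satisfying Real are *real*. Elements created by (3) are *cells*, and the element to which (3) was applied is the *parent* of the cell. Inspection of the heads gives these invariants:

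- No $S$-facts are added, and Dom holds only for elements of $D$.
- Tags and arguments of table predicates and of predicates of $\mathcal C$ are cells or elements of $D$.
- Each element has at most one child, and the only Link-fact into a cell comes from its parent.

For a cell $t$, let $t_0=t$ and let $t_{i+1}$ be the parent of $t_i$, until some $t_d\in\mathrm{dom}(D)$ is reached. We call $d$ the *depth* of $t$. A tag $[t,t_m]$ with $m<d$ is *open* if Pass$[t,t_i]$ holds for all $i<m$.

The result of the derivation is *calm* if it satisfies all rules except possibly (3) and (8), and no element in Dom is real. The next lemma shows that auxiliary facts in $D$ cannot disturb open tags in such a result.

**Lemma 5.** *In a calm result, every cell $t$ of depth $d$ has the following properties.*

- *(a) If some fact has tag $[t,u]$, then $u$ is real. Moreover, either $[t,u]$ is open, or $u\in\mathrm{dom}(D)$ and Pass$[t,t_i]$ holds for all $i<d$.*
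- *(b) If Go$(t)$ holds, then Pass$[t,t_i]$ holds for all $i<d$.*
- *(c) If $[t,t_m]$ is open, then its Zero-, Next- and Max-facts form $N_m$ and its table facts form $T_{s(m)}$, with each number $i$ represented by $t_i$.*

*Proof.* (a) We use induction on the derivation. No fact of $D$ mentions $t$, and only (4)–(6) introduce tags. Rule (4) introduces the open tag $[t,t]$. Rules (5) and (6) lead from Pass$[t,u]$ to $[t,v]$, where $v$ is real and Link$(v,u)$ holds. If $u=t_m$ is a cell, then $v=t_{m+1}$ and the claim follows. If $u\in\mathrm{dom}(D)$, then $u$ is real and hence not in Dom. So Link$(v,u)$ was not produced by (7). It belongs to $D$, and therefore $v\in\mathrm{dom}(D)$.

(b) Go$(t)$ was produced by (7), from Pass$[t,u]$ and Link$(v,u)$ with $v\in\mathrm{dom}(D)$. By (a), either $u\in\mathrm{dom}(D)$, or $[t,u]$ is open and then $u=t_{d-1}$. Both cases give the claim.

(c) Rule (4) produces the tag $[t,t_m]$ only for $m=0$. Rules (5) and (6) produce it only from Pass$[t,u]$ and Link$(t_m,u)$. Here $u$ is real by (a), so it is not in Dom and must be the child of $t_m$. By (a) again, $m>0$ and $u=t_{m-1}$. Induction on $m$ shows that the facts produced form exactly $N_m$. The tagged copy of $\Pi$ then derives exactly $T_{s(m)}$. ∎

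In case (c), we say that the tag *holds* $T_{s(m)}$, and we identify $t_i$ with $i$.

**Definition 2.** A sequence of tables and an admissible set $\Gamma$ form a *tester* for $Q$ if they meet two conditions.

- **(T1)** Every derivation for $\mathcal C\cup\Gamma$ with finitely many cells is finite.
- **(T2)** Every $S$-database $E$ has an index $j(E)$ with the following property. Take any calm result from a database whose $S$-facts are $E$, and any open tag $c$ in it, holding $T_j$.
  - If $E\in Q$, then Pass$[c]$ holds. If also $j=j(E)$, then Goal holds.
  - If $E\notin Q$, then no rule of $\Gamma$ with Goal in its head has a match with tag $c$. If also $j=j(E)$, then Pass$[c]$ does not hold.

**Proposition 6.** *For every tester for $Q$, the set $\mathcal C\cup\Gamma$ is chase-terminating and expresses $Q$.*

*Proof.* Let $D$ be any database, let $E$ be its set of $S$-facts, and let $m$ be least with $s(m)=j(E)$. We first observe:

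> (∗) In a calm result without Goal, no cell of depth greater than $m$ satisfies Go.

Indeed, for such a cell $t$, Lemma 5 shows that $[t,t_m]$ is open, holds $T_{j(E)}$, and satisfies Pass. This contradicts (T2), whether or not $E\in Q$.

*Termination.* Consider a chase from $D$. If its result lacks Goal, then it is calm by (9). By (∗), there are at most $(m+1)\,|\mathrm{dom}(D)|$ cells.

If the result contains Goal, then by (8) the finitely many elements in Dom are all real from some step on. A cell $t$ only receives Go$(t)$ together with a fact Link$(t,v)$ where $v$ is in Dom. From that step on, (3) is therefore not applicable to any cell. It is applied at most once to each element of $D$.

In both cases there are finitely many cells, so the chase is finite by (T1).

*Completeness.* Let $D\in Q$, and suppose that a chase result lacks Goal. It is then calm, and all elements of $D$ are in Dom. By (T2), all open tags satisfy Pass, so (7) gives Go to every cell. Rule (2) gives Go to every element of $D$. Only cells are real, so every element with Go has a child. Since $D\ne\emptyset$, there are infinitely many cells, contradicting termination.

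*Soundness.* Let $D\notin Q$ be an $S$-database, and take a chase for all rules except (8). Only cells become real, so its result is calm. The first component of any tag originates in (4) and is thus a cell. By Lemma 5(a), all tags that occur are open. Hence neither $\Gamma$ nor (9) derives Goal. The result also satisfies (8), and is a model without Goal. ∎

It remains to give a tester that consists of Datalog rules. Its tables of the second kind encode the canonical Datalog programs of Feder and Vardi (1998).

**Lemma 7.** *If $Q$ has bounded treewidth, then it has a tester in which $\Gamma$ consists of Datalog rules.*

*Proof.* Let $Q$ have treewidth less than $k$, and let $\Phi$ be the decidable set of $k$-sentences $\varphi$ with $A_\varphi\in Q$. By Fact 1, a database is in $Q$ iff it satisfies some $\varphi\in\Phi$.

We read tables as grammars in which numbers *generate* $k$-formulas:

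- At$_\alpha(i)$ lets $i$ generate the atom $\alpha$.
- And$(i,j,l)$ lets $i$ generate $\psi\wedge\chi$ whenever $j$ generates $\psi$ and $l$ generates $\chi$.
- Ex$_h(i,j)$ lets $i$ generate $\exists x_h.\psi$ whenever $j$ generates $\psi$.

Let $\Gamma$ be as in Figure 2. It is admissible, and (T1) holds because it creates no elements.

```
(11) At_α[c](i) ∧ α ∧ Dom(x1) ∧ … ∧ Dom(xk) → Val[c](i,X)
(12) And[c](i,j,l) ∧ Val[c](j,X) ∧ Val[c](l,X) → Val[c](i,X)
(13) Ex_h[c](i,j) ∧ Val[c](j,X) ∧ Dom(y) → Val[c](i,X{xh↦y})
(14) Yes[c](i) ∧ Val[c](i,X) → Goal
(15) More[c](i) ∧ Val[c](i,X) → Pass[c]
```
*Figure 2: Evaluating grammars. Here $c$ stands for $t,u$ and $X$ for $x_1,\dots,x_k$. The rules are instantiated for all $S$-atoms $\alpha$ over $X$ and all $1\le h\le k$.*

The sequence $T_1,T_2,\dots$ effectively lists all tables of the following two kinds.

1. For $\varphi\in\Phi$, number the subformulas of $\varphi$ and let each generate just itself. Add Yes$(\varphi)$ and Skip.
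2. For $n\ge1$ and $B\notin Q$ with elements in $[n]$, number the relations $R\subseteq[n]^k$. Include At$_\alpha(R)$ when $\alpha$ defines $R$ in $B$. Include all facts And$(R\cap R',R,R')$ and Ex$_h(R^h,R)$, where $R^h$ contains the tuples that agree with a tuple of $R$ outside position $h$. Add More$(\emptyset)$.

In a table of the second kind, $R$ generates exactly the formulas that define $R$ in $B$ over the domain $[n]$.

Consider the situation of (T2), and let $\Delta\supseteq\mathrm{dom}(E)$ be the set of elements in Dom. By (11)–(13), Val$[c](i,\vec a)$ holds iff $\vec a\in\Delta^k$ satisfies, in $E$ over the domain $\Delta$, a formula generated by $i$. Elements that occur in no fact do not affect the truth of $k$-sentences.

If $E\in Q$, choose $\varphi\in\Phi$ with $E\models\varphi$, and let $j(E)$ be the index of its table. This table yields Goal. All tables with Skip yield Pass. In a table of the second kind, $\varphi$ is false in $B$ and is therefore generated by $\emptyset$. So (15) yields Pass.

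If $E\notin Q$, then no $\varphi\in\Phi$ holds in $E$, so (14) has no match with tag $c$. Let $j(E)$ be the index of a table of the second kind with $B$ isomorphic to $E$. Extend the isomorphism to a map $\Delta\to[n]$. This map preserves $k$-formulas, so no formula satisfiable in $E$ defines $\emptyset$ in $B$. Hence Pass$[c]$ is not derived when $c$ holds $T_{j(E)}$. ∎

Lemma 7 and Proposition 6 complete the proof of Theorem 3.

## 5 Adding a Second Frontier Variable

With binary invention, a tester can check the existence and the absence of homomorphisms exactly.

**Theorem 8.** *Every decidable homomorphism-closed query $Q$ is expressed by a chase-terminating rule set with binary invention.*

*If $Q$ is decidable in exponential time, the rule set also has the following property. A derivation from an $S$-database $D$ that applies (3) only when no other rule is applicable makes at most $2^{\mathrm{poly}(|D|)}$ steps without deriving Goal.*

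We again assume $\emptyset\notin Q$. For $n=1,2,\dots$ in this order, we list one table for each $S$-database $B$ with elements in $[n]$. It contains Size$(n)$ and El$(i)$ for $i\in[n]$, together with the following facts.

- If $B\in Q$, number its facts $0,\dots,\ell-1$. The table contains Has$_p(j,\vec\imath)$ if fact $j$ is $p(\vec\imath)$, as well as End$(\ell)$ and Skip.
- If $B\notin Q$, the table contains Lacks$_p(\vec\imath)$ for all tuples $\vec\imath$ over $[n]$ with $p(\vec\imath)\notin B$.

Let $j(E)$ be the index of a table with $B$ isomorphic to $E$ and $n=\max(1,|\mathrm{dom}(E)|)$.

The set $\Gamma$ is shown in Figure 3. It is admissible and has binary invention. Rules (17)–(19) are the set construction of Krötzsch, Marx, and Rudolph (2019), also used by Bourgaux et al., applied here to pairs. We use two abbreviations, with a new variable $z$ at each occurrence:

- Add$(w,i,x,w')$ stands for $\mathrm{Pair}(i,x,z)\wedge\mathrm{Ins}(z,w,w')$.
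- In$(w,I,X)$ stands for $\bigwedge_h\mathrm{Add}(w,i_h,x_h,w)$.

```
(16) El[c](i) ∧ Dom(x) → ∃z. Pair(i,x,z)
(17) Real(t) → Sub(t,t)
(18) El[c](i) ∧ Pair(i,x,z) ∧ Sub(t,w) → ∃w'. Ins(z,w,w') ∧ Sub(w',w')
(19) Ins(z,v,v') ∧ Sub(v',w) → Ins(z,w,w) ∧ Sub(v,w)

(20) Zero[c](i) → Map[c](t,i)
(21) Map[c](w,i) ∧ Add(w,i,x,w') ∧ Next[c](i,i') → Map[c](w',i')
(22) Map[c](w,i) ∧ Size[c](i) ∧ Zero[c](j) → Ok[c](w,j)
(23) Ok[c](w,j) ∧ Has_p[c](j,I) ∧ In(w,I,X) ∧ p(X) ∧ Next[c](j,j')
        → Ok[c](w,j')
(24) Ok[c](w,j) ∧ End[c](j) → Goal

(25) Sub(t,w) ∧ Lacks_p[c](I) ∧ In(w,I,X) ∧ p(X) → Bad[c](w)
(26) Sub(t,w) ∧ Dom(x) ∧ Zero[c](i) → Try[c](w,x,i)
(27) Try[c](w,x,i) ∧ Add(w,i,x,w') ∧ Bad[c](w') ∧ Next[c](i,i')
        → Try[c](w,x,i')
(28) Try[c](w,x,i) ∧ Size[c](i) → Bad[c](w)
(29) Bad[c](t) → Pass[c]
```
*Figure 3: Testing homomorphisms. Again $c$ stands for $t,u$. Rules (23) and (25) are instantiated for each $p\in S$, with $I=i_1,\dots,i_r$ and $X=x_1,\dots,x_r$ of matching length.*

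We call an element $w'$ created by (18) a *node*, with *predecessor* $w$ and *letter* $z$. The nodes form trees whose roots are not nodes.

**Lemma 9.** *These tables and $\Gamma$ satisfy (T1).*

*Proof.* With finitely many cells, (16) is applied finitely often. So there are finitely many roots and possible letters. Each element is the predecessor of at most one node per letter. It therefore suffices to show that no letter repeats on a path.

We claim that the following holds whenever Sub$(v,w)$ is present for a node $w$.

- If $v$ is a node, it lies on the path to $w$, and Ins$(z,w,w)$ is present for all letters $z$ after $v$ on this path.
- If $v$ is not a node, Ins$(z,w,w)$ is present for all letters $z$ on the path to $w$.

This is true when $w$ is created. Consider an application of (19) with $v\ne v'$. If $v'$ is a node, then $v$ is its predecessor and $z$ is its letter, which the rule copies to $w$. Otherwise, Ins$(z,v,v')$ belongs to the initial database, so $v$ is not a node either. Both cases preserve the claim.

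In (18), $t$ belongs to a tag and is not a node. If $z$ already occurs on the path to $w$, the claim shows that $w'=w$ satisfies the head. The rule is then not applicable. ∎

**Lemma 10.** *These tables and $\Gamma$ satisfy (T2).*

*Proof.* Let $c=[t,t_m]$ be open. The case of $T_0$ is immediate, so let $c$ hold the table of $n$ and $B$. Let $\Delta$ be the set of elements in Dom, and let $W$ be the tree of nodes with root $t$, including $t$.

No initial fact mentions an element of $W$. Induction on the derivation and closure under (17) and (19) show that the Ins- and Sub-facts involving $W$ are exactly these:

- the Ins-facts that created its nodes;
- Sub$(v,w)$ for $v$ on the path from $t$ to $w$;
- Ins$(z,w,w)$ for the letters $z$ on that path.

For $w\in W$, let $\rho(w)$ be the set of pairs $(i,x)$ with $i\le m$ and Add$(w,i,x,w)$. Then $\rho(t)=\emptyset$. Since numbers are cells, each fact Pair$(i,x,z)$ with $i\le m$ was created by (16), with its own $z$ and with $x\in\Delta$. Hence Add$(w,i,x,w')$ implies $w'\in W$ and $\rho(w')=\rho(w)\cup\{(i,x)\}$. By (16) and (18), such a $w'$ exists for all $w\in W$, $i\in[n]$ and $x\in\Delta$.

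*Case $B\in Q$.* Pass$[c]$ holds by (10). If Map$[c](w,i)$ holds, then $\rho(w)$ is the graph of a function $[i]\to\Delta$. For $i\le n$, every such function arises. Rules (22) and (23) check the facts of $B$ one by one. Thus (24) has a match with tag $c$ iff $B\to E$.

*Case $B\notin Q$.* There is no End-fact, so (24) has no match with tag $c$. We show that Pass$[c]$ holds iff $E\not\to B$.

Suppose that $E\to B$, and extend the homomorphism to $g:\Delta\to[n]$. Say that $w\in W$ *agrees* with $g$ if $g(x)=i$ for all $(i,x)\in\rho(w)$. A simultaneous induction over (25)–(28) shows two things for agreeing $w$: Bad$[c](w)$ is not derived, and Try$[c](w,x,i)$ implies $g(x)\ge i$. For (27), note that $g(x)=i$ would make $w'$ agree with $g$. Since $t$ agrees with $g$, Pass$[c]$ is not derived.

Suppose that $E\not\to B$. We show Bad$[c](w)$ for all $w\in W$ with $\rho(w)\subseteq[n]\times\Delta$, by induction on the number of $x\in\Delta$ that do not occur in $\rho(w)$. If there are none, choose $g$ with $(g(x),x)\in\rho(w)$ for all $x$. It violates a fact of $E$, so (25) applies. Otherwise, pick a missing $x$. The $n$ extensions of $w$ by pairs $(i,x)$ satisfy Bad by induction, and (26)–(28) apply. For $w=t$, we obtain Pass$[c]$.

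As $Q$ is homomorphism-closed, the two cases give (T2). ∎

*Proof of Theorem 8.* The first claim follows from Lemmas 9 and 10 and Proposition 6.

For the second, let $D$ have $n\ge1$ elements, and let $m$ be least with $s(m)=j(D)$. There are $2^{\mathrm{poly}(n)}$ tables up to $T_{j(D)}$, and each can be printed in time $2^{\mathrm{poly}(n)}$. Thus $m\le2^{\mathrm{poly}(n)}$.

Consider a finite derivation without Goal that respects the priority. Whenever it applies (3), the current result is calm. By (∗), all cells have depth at most $m+1$, so there are at most $n(m+1)$ of them. Extend the derivation to a calm result without using (3) or (8).

Every tag in this result holds a table with at most $n$ El-facts. Hence the tree of nodes of each cell uses at most $n^2$ letters, and has at most $(n^2+1)^{n^2}$ elements. Rule (16) creates at most $n$ elements per cell. The result therefore has $2^{\mathrm{poly}(n)}$ elements and facts, and each step adds a fact. ∎

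## 6 Limitations of Unary Invention

We give three lower bounds. They use unary predicates First and Last and binary predicates Step and Edge. A *marked walk* is a directed Step-walk from an element in First to an element in Last. Let $P_n$ be the database consisting of one marked walk with $n$ edges and $n+1$ distinct elements. We sometimes accept all databases with a directed Step-cycle in order to bound the length of marked walks, a device taken from Dawar and Kreutzer (2008).

**No Computable Bound on the Slowdown.** By Lemma 4, a short proof of Goal yields a small witness of bounded treewidth. We construct an easy query for which such witnesses exist but have to be enormous.

**Theorem 11.** *For every computable $f:\mathbb N\to\mathbb N$, there are a polynomial-time query $Q_f$ and databases $D_n\in Q_f$ with $n+1$ elements $(n\ge1)$ such that:*

- *(i) $Q_f$ is expressed by a chase-terminating rule set with unary invention;*
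- *(ii) every rule set with unary invention that expresses $Q_f$, terminating or not, needs more than $f(n)$ rounds on $D_n$ for all sufficiently large $n$.*

*Proof.* Let $g(n)$ be the running time of a machine that, given $n$, prints $n^{f(n)+1}$ in unary. Then $g(n)\ge n^{f(n)+1}$. By simulating $N$ steps, we can compute $\min(g(n),N)$ in time polynomial in $n+N$.

For $n\ge1$ and $0\le i\le n$, an element has *name* $(i,n)$ if it occurs at position $i$ of a marked walk of length $n$. For a database $D$, let $Z^n_0(D)=\mathrm{dom}(D)$. Let $Z^n_{r+1}(D)$ contain the elements that have, for every $i\le n$, an Edge-successor in $Z^n_r(D)$ with name $(i,n)$. These sets decrease with $r$, and are constant from $r=|\mathrm{dom}(D)|$ on. Define
$$Q_f=\{D\mid D\text{ has a Step-cycle, or }Z^n_{g(n)}(D)\ne\emptyset\text{ for some }n\ge1\}.$$

*Complexity.* Suppose that $D$ has $N$ elements and no Step-cycle. Then no names $(i,n)$ with $n\ge N$ occur. It suffices to compute $Z^n_{\min(g(n),N)}(D)$ for all $n<N$, which takes polynomial time.

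*Proof of (i).* Define rooted structures $A^n_r$ as follows. The structure $A^n_0$ is a single element. The root of $A^n_{r+1}$ has Edge-facts to the roots of $n+1$ disjoint copies of $A^n_r$, numbered $0,\dots,n$. The root of copy $i$ is identified with position $i$ of a fresh copy of $P_n$.

For $r\ge1$, we have $x\in Z^n_r(D)$ iff some homomorphism $A^n_r\to D$ sends the root to $x$. Hence $D\in Q_f$ iff a Step-cycle or one of the trees $A^n_{g(n)}$ maps into $D$. So $Q_f$ is homomorphism-closed and has treewidth at most two, and Theorem 3 applies.

*Proof of (ii).* Let $D_n$ be $P_n$ on the elements $0,\dots,n$, together with all facts Edge$(i,j)$. Every set $Z^n_r(D_n)$ contains all elements, so $D_n\in Q_f$.

Let $\Sigma$ have unary invention and express $Q_f$. Choose $k$ as in Lemma 4, let $n\ge k$, and suppose that $\Sigma$ needs $\ell$ rounds on $D_n$. The lemma gives $A\in Q_f$ of treewidth less than $k$, with at most $k^{\ell+1}$ elements and a homomorphism $h:A\to D_n$.

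Because of $h$, the database $A$ has no Step-cycle, and all its marked walks have length $n$. Hence $Z=Z^n_{g(n)}(A)$ is non-empty. An element with name $(i,n)$ is mapped to $i$, so no element of $A$ has two names.

Suppose that $|\mathrm{dom}(A)|\le g(n)$. Then $Z=Z^n_{g(n)+1}(A)$. Every $x\in Z$ thus has $n+1$ distinct Edge-successors in $Z$, at least $n\ge k$ of which differ from $x$. This is impossible in treewidth less than $k$. Therefore
$$n^{\ell+1}\ge k^{\ell+1}\ge|\mathrm{dom}(A)|>g(n)\ge n^{f(n)+1},$$
and $\ell>f(n)$. ∎

By Theorem 8, binary invention answers each $Q_f$ in $2^{\mathrm{poly}(n)}$ steps. Given any non-decreasing computable function $F$, the choice $f(n)=F(2^{2^n})$ thus produces a slowdown by more than $F$.

If we instead require, for some $n$, that $Z^n_r(D)\ne\emptyset$ for *all* $r$, the query remains homomorphism-closed and decidable in polynomial time. The argument above then excludes every finite $A$, so no rule set with unary invention expresses it.

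**Disjunction Does Not Close the Gap.** Lemma 4 fails for disjunctive rules, which can guess colourings and linear orders. Nevertheless, they cannot replace the second frontier variable.

**Theorem 12.** *There is a homomorphism-closed query in NP that is not expressed by any disjunctive rule set with unary invention, terminating or not.*

The proof stretches a homogeneous set, as in Ramsey's (1930) treatment of universal sentences. We need the following case of the Ramsey theorem for ordered graphs with a forbidden clique.

**Fact 13** (Nešetřil and Rödl 1977; 1983). *For all $k\ge2$ and $r\ge1$, there is a finite graph $G$ without a clique of size $2k+1$ that has the following property. For every colouring of its $k$-cliques with $r$ colours, $G$ has a $2k$-clique all of whose $k$-subsets have the same colour.*

*Proof of Theorem 12.* Let $Q$ contain $D$ if, for some $n\ge1$, there are a marked walk of length $n$ and elements $v_1,\dots,v_n$, not necessarily distinct, with Edge$(v_i,v_j)$ for all $i\ne j$. This query is homomorphism-closed. It is in NP because $n\le|\mathrm{dom}(D)|$ suffices. Without an Edge-loop, the $v_i$ are distinct, and with one, a shortest non-empty marked walk will do.

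Suppose that $\Sigma$ has unary invention and expresses $Q$. Let $k\ge2$ bound the number of variables per rule, and put $n=2k+1$. We view graphs as symmetric, loop-free Edge-relations on elements outside $P_n$. For a graph $G$, let $H(G)$ consist of the facts $P_n\cup G$, the literal $\neg$Goal, and all ground instances of the Skolemised rules. By Herbrand's theorem, $H(G)$ is propositionally unsatisfiable iff $P_n\cup G\in Q$.

Let $K$ be a clique on $n$ linearly ordered vertices. Some finite $H_0\subseteq H(K)$ is unsatisfiable. Let $d$ bound the nesting depth of its terms. Let $\mathcal A$ be the set of atoms over the predicates of $\Sigma$ and $S$ whose terms have depth at most $d$ and are built from Skolem symbols, elements of $P_n$, and variables $z_1,\dots,z_k$. This set is finite.

Take $G$ from Fact 13 for $r=2^{|\mathcal A|}$, and order its vertices. As $G$ has no $n$-clique, $H(G)$ has a satisfying assignment $M$. The *type* of a tuple $\vec v$ of $j\le k$ vertices is the set of atoms $\alpha(z_1,\dots,z_j)\in\mathcal A$ such that $M$ satisfies $\alpha(\vec v)$.

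Colour each $k$-clique with the type of its increasing enumeration, and let $v_1<\dots<v_{2k}$ be a clique as in Fact 13. Every increasing tuple over $V=\{v_1,\dots,v_k\}$ is an initial segment of an increasing $k$-tuple in this clique. Hence increasing tuples over $V$ of equal length have equal types.

All Skolem symbols are at most unary, so each formula of $H_0$ mentions at most $k$ vertices of $K$. To assign a truth value to an atom in $H_0$, map its vertices into $V$ by an increasing injection and consult $M$. The value does not depend on the injection.

Now take a formula of $H_0$, and map all its vertices into $V$ by one increasing injection. This preserves the truth values of its atoms. Since $V$ is a clique, the resulting formula belongs to $H(G)$ and is true under $M$. So $H_0$ is satisfiable, a contradiction. ∎

**Two Answer Variables.** By Theorem 3, a decidable Boolean query that is expressible with unary invention is also expressible with unary invention and termination. This fails for queries that return pairs.

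A *binary query* maps each input database $D$ to a set of pairs over $\mathrm{dom}(D)$. A rule set $\Sigma$ expresses it if these are exactly the pairs $(a,b)$ over $\mathrm{dom}(D)$ with $\mathrm{Ans}(a,b)\in\mathrm{Sk}(\Sigma,D)$.

**Theorem 14.** *Some decidable binary query is expressed by a rule set with unary invention, and by a chase-terminating rule set with binary invention, but by no chase-terminating rule set with unary invention.*

*Proof.* Choose a decidable set $L\subseteq\mathbb N$ such that $n\in L$ cannot be decided in time polynomial in $n$. Let $Q$ contain the databases with a Step-cycle or with a marked walk whose length is in $L$. This query is decidable, homomorphism-closed, and of treewidth at most two. It is not decidable in polynomial time, since $P_n\in Q$ iff $n\in L$. Let $\Sigma$ be the rule set for $Q$ from Section 4. All its bodies are non-empty.

For each $p\in S$, introduce an input predicate $p^+$ with two more arguments. For a database $D$ over these predicates, put $D_{ab}=\{p(\vec e)\mid p^+(a,b,\vec e)\in D\}$. Our binary query returns all $(a,b)$ with $D_{ab}\in Q$.

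*Unary invention.* Add two new variables $v,v'$ as first arguments to every atom of $\Sigma$, and rename Goal to Ans. Replace the resulting version of (3) by
$$\mathrm{Go}(v,v',x)\to\exists y.\,\mathrm{Succ}(x,y),$$
$$\mathrm{Go}(v,v',x)\wedge\mathrm{Succ}(x,y)\to\mathrm{Link}(v,v',x,y)\wedge\mathrm{Real}(v,v',y).$$
In the Skolem closure, the facts with extra arguments $a,b$ form a copy of $\mathrm{Sk}(\Sigma,D_{ab})$, as required.

*Binary invention.* Add one new variable $z$ as first argument to every atom of $\Sigma$, and add the rules
$$p^+(v,v',\vec x)\to\exists z.\,\mathrm{Key}(v,v',z),$$
$$p^+(v,v',\vec x)\wedge\mathrm{Key}(v,v',z)\to p(z,\vec x),$$
$$\mathrm{Goal}(z)\wedge\mathrm{Key}(v,v',z)\to\mathrm{Ans}(v,v').$$
This set has binary invention and expresses the query. In any chase, the added rules are applied finitely often, and $z$ takes finitely many values. After their last application, the steps for each value of $z$ form a chase for $\Sigma$ from some database. These chases are finite because $\Sigma$ terminates on all databases.

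*The lower bound.* Suppose that a chase-terminating set $\Sigma'$ with unary invention expresses the query. Let $C$ be the critical instance (Marnette 2009), consisting of all facts $p^+(o,\dots,o)$ for one element $o$. Let $U$ be the finite result of a chase for $\Sigma'$ from $C$. We use $U$ to decide $Q$ in polynomial time.

Given an $S$-database $E$, choose new elements $a\ne b$. Let $D$ contain $p^+(a,b,\vec e)$ for all $p(\vec e)\in E$, and $p^+(x,\dots,x)$ for all $p\in S$ and $x\in\mathrm{dom}(E)\cup\{a,b\}$. Then $D_{ab}=E$.

For $x\in\mathrm{dom}(D)$, let $U_x$ be a copy of $U$ in which $o$ is replaced by $x$ and all other elements are fresh. Let $J$ be the closure of $D\cup\bigcup_xU_x$ under the Datalog rules of $\Sigma'$. It can be computed in time polynomial in $|E|$.

The map $\pi$ that sends copies to their originals is a homomorphism $J\to U$, since it maps $D$ into $C$ and $U$ satisfies the Datalog rules. Consider a match in $J$ of the body of any other rule. Its frontier has at most one variable, so the image of the frontier lies within one copy $U_x$. Composing the match with $\pi$ gives a match in $U$, which extends to the head. The copy of this extension in $U_x$ satisfies the head for the original match. So $J$ is a model of $\Sigma'$ containing $D$.

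Conversely, $o\mapsto x$ is a homomorphism $C\to D$, so each $U_x$ maps into $\mathrm{Sk}(\Sigma',D)$ fixing $x$. Hence $J$ maps into $\mathrm{Sk}(\Sigma',D)$ fixing $\mathrm{dom}(D)$. It follows that $E\in Q$ iff $\mathrm{Ans}(a,b)\in J$. This contradicts the choice of $L$. ∎

## 7 Discussion and Conclusion

The theorem of Bourgaux et al. remains true when every invented value depends on at most two others. It becomes false with one, with or without disjunction.

Their conclusion that stronger chase variants add no expressivity does survive under unary invention, for Boolean queries and without disjunction. Suppose that such a rule set has decidable entailment, for instance because its core chase terminates or its universal models have finite treewidth. By Theorem 3, each Boolean conjunctive query over it is then expressed by a chase-terminating set of Datalog rules and one axiom $A\sqsubseteq\exists R.B$. Theorem 14 shows that decidability no longer guarantees such a translation with two answer variables.

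Theorem 11 concerns efficiency. Even where binary invention can be replaced by unary invention, no computable function bounds the resulting increase in chase length, for any of the usual chase variants. The query in that theorem has to depend on $f$, because each fixed terminating rule set has a computable bound on the length of its shortest chases.

We leave open whether the query of Theorem 12 can be chosen in polynomial time, and whether Theorem 11 has an analogue for disjunctive rules. We have also not treated queries with exactly one answer variable.
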